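\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\PhiB}{\Phi_{\mathrm{B},\mathbf{p}}}

\title[Ranks of weighted Banzhaf influence indexes]{The possible ranks of weighted Banzhaf influence indexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The weighted Banzhaf influence index associated with $n$ independent players is a linear map on pseudo-Boolean functions. Marichal and Mathonet showed that its rank lies between $2^{n-1}$ and $2^n-1$. We determine, up to a factor polynomial in $n$, how many of these ranks occur. We first construct, for an absolute constant $C$ and every positive integer $m\leqslant 2^n/n^C$, an index whose kernel has dimension exactly $m$. We then show that, for $0<\rho\leqslant 1/4$, the number of possible kernel dimensions that are at least $\rho\,2^n$ is $2^{\Theta(\min\{n,\,\rho^{-2/3}\})}$. Consequently only $O(2^n/n^{3/2})$ ranks occur. As an application, we show that the least dimension of a hypercube having exactly $m$ vertices on some hyperplane is $\log_2m+O(\log\log m)$, and that the error term has the right order for almost all $m$.
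\end{abstract}

\maketitle

\section{Introduction}

Let $N=\{1,\ldots,n\}$, where $n\geqslant 2$, and let $\p=(p_1,\ldots,p_n)\in\left]0,1\right[^n$. The \emph{weighted Banzhaf influence} of a coalition $S\subseteq N$ on a pseudo-Boolean function $f\colon 2^N\to\R$ is the number
$$
\PhiB(f,S)~=~\sum_{T\subseteq N\setminus S}\big(f(T\cup S)-f(T)\big)\prod_{i\in T}p_i\prod_{i\in N\setminus(S\cup T)}(1-p_i)\,.
$$
This index is a generalized value in the sense of \cite{MarKojFuj07}. Marichal and Mathonet \cite{MarMat14} derived it from a least squares problem and asked how much of $f$ can be recovered from its influences. The information lost is measured by the kernel of the linear map
$$
\PhiB\colon f\mapsto(\PhiB(f,S):S\subseteq N).
$$
They proved that this kernel has dimension $1$ for generic $\p$, that it has dimension $2^{n-1}$ for $\p=(\frac12,\ldots,\frac12)$, and that its dimension always lies between these two values.

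This leaves open which intermediate losses are possible. We therefore consider the set
$$
\K_n~=~\big\{\dim\ker(\PhiB):\p\in\left]0,1\right[^n\big\}~\subseteq~\{1,\ldots,2^{n-1}\}.
$$
The possible ranks of the index are the numbers $2^n-m$ with $m\in\K_n$. We prove that there is an absolute constant $C$ such that
\begin{equation}\label{eq:main}
\big\{m\in\Z:1\leqslant m\leqslant 2^n/n^{C}\big\}~\subseteq~\K_n\qquad\mbox{and}\qquad|\K_n|~\leqslant~C\,\frac{2^n}{n^{3/2}}\,.
\end{equation}
Thus the proportion of the range given in \cite{MarMat14} that is attained tends to zero, but only at a polynomial rate. Both the size of $\K_n$ and the least positive integer missing from it are $2^n/n^{\Theta(1)}$. We do not determine the exact exponent.

The set $\K_n$ is closely related to the set of possible numbers of vertices of the hypercube on an affine subspace, whose study was initiated by Melo and Winter \cite{MelWin19}. Their constructions realize every $m$ in a hypercube of dimension $O(\log m)$ (see \cite[Proposition~2.7]{MelWin19} and its proof). In our setting this gives an initial interval of length $2^{cn}$ for some constant $c<1$. They also asked for the least dimensions in which a given size occurs. Groenland and Johnston \cite{GroJoh20} determined the sizes greater than $2^{k-1}$ for subspaces of dimension $k$, and showed that a positive proportion of the smaller ones is missing. A similar realization problem for Boolean formulas is studied in \cite{ChaGajMee25}. We know of no earlier construction of an interval of length $2^n/n^{O(1)}$, and of no earlier upper bound of the order given in (\ref{eq:main}), for either set.

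The paper proceeds as follows. In Section 2 we translate the problem into one about Boolean solutions of linear equations. In Section 3 we construct indexes with a kernel of prescribed dimension and prove the first part of (\ref{eq:main}). The construction is elementary. In Section 4 we count the elements of $\K_n$ above any level $\rho\,2^n$ with $0<\rho\leqslant 1/4$, up to a constant factor in the exponent, and deduce the second part of (\ref{eq:main}). Here we use the inverse Littlewood--Offord theorem of Nguyen and Vu \cite{NguVu11}. In Section 5 we apply these results to sections of the hypercube and state the question that remains.

Throughout, $\log$ denotes the logarithm to base $2$ and all implied constants are absolute.

\section{Ranks, zero-sum subsets, and linear systems}

In this section we recall the rank formula of \cite{MarMat14} and show that any count of Boolean solutions of a linear system gives a kernel dimension.

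\begin{proposition}[{\cite[Proposition~4.2]{MarMat14}}]
The dimension of $\ker(\PhiB)$ is the number of subsets $S\subseteq N$ such that $\prod_{i\in S}(1-1/p_i)=1$.
\end{proposition}

Setting $\theta_i=\log\frac{1-p_i}{p_i}$ defines a bijection from $\left]0,1\right[^n$ onto $\R^n$, and we obtain
\begin{equation}\label{eq:ker}
\dim\ker(\PhiB)~=~\Big|\Big\{S\subseteq N:|S|\mbox{ is even and }\sum_{i\in S}\theta_i=0\Big\}\Big|\,.
\end{equation}

\begin{definition}
Let $\Hs_n$ be the set of positive integers that are the number of solutions in $\{0,1\}^n$ of a system of affine equations with real coefficients. The number of equations is arbitrary.
\end{definition}

Adding a variable that is either forced to be zero or left free, we see that
\begin{equation}\label{eq:pad}
\Hs_n\subseteq\Hs_{n+1}\qquad\mbox{and}\qquad 2\,\Hs_n\subseteq\Hs_{n+1}\,.
\end{equation}

\begin{lemma}\label{lem:HK}
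For every linear subspace $F\subseteq\R^n$ there is $\theta\in\Z^n$ such that, for $x\in\{0,1\}^n$, we have $\theta\cdot x=0$ if and only if $x\in F$. Moreover, $\Hs_{n-1}\subseteq\K_n$.
\end{lemma}

\begin{proof}
Consider the rational vectors orthogonal to $F\cap\{0,1\}^n$. For each $x\in\{0,1\}^n\setminus F$, those that are also orthogonal to $x$ form a proper subspace. We choose $\theta$ outside these finitely many subspaces and clear denominators.

Now let $m\in\Hs_{n-1}$. As in \cite{MelWin19}, substitutions $x_i\mapsto 1-x_i$ move one solution to the origin, so the system may be assumed homogeneous. Hence some $(\theta_1,\ldots,\theta_{n-1})$ has exactly $m$ zero-sum subsets. Set $\theta_n=0$. Each of these subsets extends in exactly one way to a zero-sum subset of $N$ of even size, and we conclude by (\ref{eq:ker}).
\end{proof}

In particular, every element of $\K_n$ is given by (\ref{eq:ker}) for some $\theta\in\Z^n$.

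\section{Indexes with a kernel of prescribed dimension}

In this section we prove the following result.

\begin{theorem}\label{thm:interval}
There is a constant $C$ such that, for every $n\geqslant 2$, every integer $m$ with $1\leqslant m\leqslant 2^n/n^C$ belongs to $\Hs_{n-1}$, and hence to $\K_n$.
\end{theorem}

The difficulty is that about $n$ binary digits must be prescribed while only $O(\log n)$ variables may be wasted. Sums of binomial coefficients handle the lower digits but leave too many leading ones. We store those leading digits in the coefficients of a linear form in variables that remain free, and retrieve them through moments.

\subsection{Weighted counts}

A \emph{form} is an affine function of Boolean variables with integer coefficients. Its \emph{norm} $\|\cdot\|$ is the sum of the absolute values of its coefficients, including the constant term. A \emph{$w$-bit integer} is a form $\sum_{i<w}2^ix_i$.

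\begin{definition}
For $k\geqslant 1$ and $W\geqslant 2$, let $\W(k,W)$ be the set of integers
$$
\sum_{x\in\{0,1\}^k:\,\Lambda(x)=0}B_1(x)\,B_2(x)\,B_3(x)\,B_4(x)\,,
$$
where $\Lambda,B_1,\ldots,B_4$ are forms of norm at most $W$.
\end{definition}

We have $2^{k-k'}\W(k',W)\subseteq\W(k,W)$ for $k'\leqslant k$. Moreover, $r$ equations $\Lambda_i=0$ with $\|\Lambda_i\|\leqslant W$, for an integer $W$, are equivalent to the single equation $\sum_{i=1}^r(W+1)^{i-1}\Lambda_i=0$, whose norm is at most $(W+1)^r$. Hence a bounded number of equations may be used in the definition, at the cost of replacing $W$ by $W^{O(1)}$.

The next lemma turns sums of weighted counts into elements of $\Hs_n$. We prove it in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:assemble}
There is a constant $c_1\geqslant 1$ with the following property. Let $m_i\in\W(k,W_i)$ for $i=1,\ldots,J$, where $J\geqslant 1$, and set $L=\sum_i\log W_i$. If
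$$
m\equiv m_1+\cdots+m_J\pmod{2^k}\qquad\mbox{and}\qquad 2^{k+c_1L}\leqslant m\leqslant 2^{k+M},
$$
then $m\in\Hs_n$ for some $n\leqslant k+c_1M$.
\end{lemma}

\subsection{Binomial coefficients}

We begin with a greedy expansion.

\begin{lemma}\label{lem:greedy}
Let $k\geqslant 2$, $r\geqslant 1$, $0\leqslant u\leqslant k$, and $0\leqslant m\leqslant 2^u$ be integers. There are $\gamma_i\in\{0,\ldots,k^2\}$ and $t_i\in\{0,\ldots,u\}$ such that
$$
0~\leqslant~m-\sum_{i=1}^r\gamma_i\binom{u}{t_i}~\leqslant~m\,k^{-r}.
$$
\end{lemma}

\begin{proof}
By iteration it suffices to treat $r=1$. If $m\leqslant k^2$, take $t_1=0$ and $\gamma_1=m$. Otherwise let $t_1\geqslant 1$ be least such that $k^2\binom{u}{t_1}\geqslant m$. It exists because $(u+1)\binom{u}{\lfloor u/2\rfloor}\geqslant 2^u$. Then $\binom{u}{t_1}\leqslant k\binom{u}{t_1-1}<m/k$, and we take $\gamma_1=\lfloor m/\binom{u}{t_1}\rfloor$.
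\end{proof}

\begin{corollary}\label{cor:low}
Let $k\geqslant 2$, $1\leqslant r\leqslant k$, and $0\leqslant m\leqslant 2^{k-r}$ be integers. There is $m'\in\W(k,k^{O(1)})$ such that $0\leqslant m-m'\leqslant 2^{k-r\lceil\log k\rceil}$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:greedy} with $u=k-r$. The number $m'=\sum_i\gamma_i\binom{u}{t_i}$ is the sum of $\sum_i\gamma_iz_i$ over the Boolean solutions of
$$
z_1+\cdots+z_r=1,\qquad x_1+\cdots+x_u=t_1z_1+\cdots+t_rz_r\,.
$$
The remainder is at most $2^{k-r}k^{-r}=2^{k-r(1+\log k)}$.
\end{proof}

We also need to produce a binomial coefficient whose two arguments vary.

\begin{lemma}\label{lem:gadget}
Let $2\leqslant d\leqslant k$. There are four affine equations in two integer parameters $j,Y$ and in $O(d^3+d\log k)$ Boolean variables, and a form $\Gamma$ in these Boolean variables, with the following properties. All coefficients are integers of absolute value $k^{O(1)}$. For $0\leqslant j\leqslant d$ and $0\leqslant Y\leqslant k^2$, the sum of $\Gamma$ over the Boolean solutions is $\binom{Y}{j}$.
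\end{lemma}

\begin{proof}
Taking $d-j$ differences of $\binom{Y}{d}$, we obtain
$$
\binom{Y}{j}~=~\sum_{i=0}^{d-j}(-1)^{d-j-i}\binom{d-j}{i}\binom{Y+i}{d}.
$$
Expand each $\binom{d-j}{i}$ by Lemma~\ref{lem:greedy} with $u=d$ and $r=d+1$. The remainder is less than $1$, hence zero. This gives a list of at most $(d+1)^3$ integer quadruples $(j_\nu,i_\nu,t_\nu,\gamma_\nu)$, with $0\leqslant j_\nu,i_\nu,t_\nu\leqslant d$ and $|\gamma_\nu|\leqslant k^2$, such that
$$
\binom{Y}{j}~=~\sum_{\nu:\,j_\nu=j}\gamma_\nu\binom{d}{t_\nu}\binom{Y+i_\nu}{d},\qquad 0\leqslant j\leqslant d.
$$
Now $\binom{Y+i}{d}$ is the number of ways to write $Y+i-d$ as an ordered sum of $d+1$ nonnegative integers, each of which is necessarily at most $k^2$. We therefore take Boolean variables $z_\nu$ and $x_1,\ldots,x_d$, together with $\lceil\log(k^2+1)\rceil$-bit integers $\xi_0,\ldots,\xi_d$. We set $\Gamma=\sum_\nu\gamma_\nu z_\nu$ and impose
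\begin{gather*}
\sum_\nu z_\nu=1,\qquad\sum_\nu j_\nu z_\nu=j,\qquad x_1+\cdots+x_d=\sum_\nu t_\nu z_\nu\,,\\
\xi_0+\cdots+\xi_d=Y-d+\sum_\nu i_\nu z_\nu\,.\qedhere
\end{gather*}
\end{proof}

\subsection{Moments}

The \emph{order} of a nonzero finite sequence $r(0),r(1),\ldots$ is the least $j$ such that $\sum_ar(a)\,a^j\neq 0$, where $0^0=1$. Equivalently, it is the multiplicity of $1$ as a root of $\sum_ar(a)z^a$.

We need many different orders. The proof below adapts the classical pigeonhole argument for sequences of high order (see \cite{BloPol32}). It also uses a Chebyshev polynomial bound on the order, of which sharper forms are known \cite{BorErdKos99}.

\begin{lemma}\label{lem:orders}
For large $d$, at least $d/(64\log^3d)$ odd integers $j\leqslant d$ are the order of some sequence $r_j\colon\{0,\ldots,d^2\}\to\{-2,\ldots,2\}$.
\end{lemma}

\begin{proof}
Let $s=\lfloor d^2/(16\log^2d)\rfloor$ and let $\mathcal{O}$ be the set of orders of the nonzero sequences $r\colon\{0,\ldots,s\}\to\{-1,0,1\}$. Given such an $r$, let $a_0$ be the first point of its support and set $P(a)=T_{d-1}(1-2(a-a_0-1)/s)$, where $T_{d-1}$ is the Chebyshev polynomial. Then $|P(a)|\leqslant 1$ for $a_0<a\leqslant s$, while
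$$
P(a_0)~=~T_{d-1}(1+2/s)~\geqslant~\tfrac12\,(1+2/\sqrt{s})^{d-1}~\geqslant~\tfrac12\,2^{d/\sqrt{s}}~\geqslant~\tfrac12\,d^4~>~s.
$$
Thus $\sum_ar(a)P(a)\neq 0$, which shows that $\mathcal{O}\subseteq\{0,\ldots,d-1\}$.

By the definition of $\mathcal{O}$, the map $r\mapsto(\sum_ar(a)a^j)_{j\in\mathcal{O}}$ is injective on the sequences with values in $\{0,1\}$. Each coordinate takes at most $d^{2d}$ values. Hence $2^{s+1}\leqslant d^{2d|\mathcal{O}|}$ and $|\mathcal{O}|\geqslant d/(32\log^3d)$. Finally, multiplication by $z-1$ turns an even order $j$ into the odd order $j+1$, so we obtain at least $|\mathcal{O}|/2$ odd orders.
\end{proof}

We now work in three dimensions and use multi-index notation; the relation $\bi\leqslant\bj$ is coordinatewise. Let $\Omega=\{0,\ldots,2d^3\}^3$. For an integer-valued function $\alpha$ on a subset of $\Omega$, set $\mu_{\bi}(\alpha)=\sum_a\alpha(a)\,a^{\bi}$. The next lemma is a standard use of a maximal dissociated set (compare \cite{EisShm06}).

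\begin{lemma}\label{lem:diss}
For $d\geqslant 2$ there is a set $A\subseteq\Omega$ with $|A|=O(d^4\log d)$ and the following property. For every $\alpha\colon\Omega\to\Z$ there is $\beta\colon A\to\Z$ such that $\|\beta\|_\infty\leqslant\|\alpha\|_1$ and $\mu_{\bi}(\beta)=\mu_{\bi}(\alpha)$ for all $\bi\in\{0,\ldots,d\}^3$.
\end{lemma}

\begin{proof}
Associate with $a\in\Omega$ the vector $\varphi(a)=(a^{\bi})_{\bi\in\{0,\ldots,d\}^3}$. Choose $A$ maximal such that the subset sums of $(\varphi(a))_{a\in A}$ are distinct. These sums have $(d+1)^3$ coordinates, each taking $d^{O(d)}$ values, which gives the bound on $|A|$. By maximality, every $\varphi(a)$ with $a\in\Omega$ is a combination of the $\varphi(a')$, $a'\in A$, with coefficients in $\{-1,0,1\}$. We substitute these combinations into $\sum_a\alpha(a)\varphi(a)$.
\end{proof}

For $\beta\colon A\to\Z$ and $y\in\{0,1\}^A$, define
$$
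Y(y)=\sum_{a\in A}y_a\,a\in\Z^3,\qquad B_\beta(y)=\sum_{a\in A}\beta(a)\,(2y_a-1),
$$
and
$$
M_{\bj}(\beta)~=~\frac{1}{2^{|A|}}\sum_{y\in\{0,1\}^A}B_\beta(y)\,\prod_{l=1}^3\binom{Y_l(y)}{j_l}.
$$

\begin{lemma}\label{lem:tri}
We have $M_{\bj}(\beta)=\sum_{\bi\leqslant\bj}c_{\bi,\bj}\,\mu_{\bi}(\beta)$, where the coefficients $c_{\bi,\bj}$ do not depend on $\beta$. If $|\bj|$ is odd, then $|c_{\bj,\bj}|\geqslant 2^{-|\bj|}/\bj!$.
\end{lemma}

\begin{proof}
For $w\in\R^3$ set $G(w)=\prod_{a\in A}\frac12(1+e^{a\cdot w})$, and write $\tanh(x/2)=\sum_i\tau_ix^i/i!$. For $w$ near $0$ we have
\begin{align*}
\frac{1}{2^{|A|}}\sum_yB_\beta(y)\,e^{Y(y)\cdot w}&~=~G(w)\sum_{a\in A}\beta(a)\tanh\frac{a\cdot w}{2}\\
&~=~G(w)\sum_{\bi}\tau_{|\bi|}\,\mu_{\bi}(\beta)\,\frac{w^{\bi}}{\bi!}\,.
\end{align*}
Since $G(0)=1$, the average of $B_\beta\,Y^{\bj}$ equals $\tau_{|\bj|}\,\mu_{\bj}(\beta)$ plus a fixed combination of the $\mu_{\bi}(\beta)$ with $\bi\leqslant\bj$, $\bi\neq\bj$. Also, $\prod_l\binom{Y_l}{j_l}$ equals $Y^{\bj}/\bj!$ plus a combination of the monomials $Y^{\bi}$ with these same $\bi$. Hence $c_{\bj,\bj}=\tau_{|\bj|}/\bj!$. For odd $i$, the number $2^i|\tau_i|$ is a tangent number, which is a positive integer.
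\end{proof}

\subsection{Prescribing the leading digits}

The following proposition is the main step of the construction.

\begin{proposition}\label{prop:lead}
For large $k$ and every integer $m$ with $0\leqslant m\leqslant 2^{k-k^{4/5}}$, there is $m_0\in\W(k,k^{O(1)})$ such that
$$
0~\leqslant~m-m_0~\leqslant~2^{k-k/\log^{21}k}.
$$
\end{proposition}

\begin{proof}
Set
$$
d=\lfloor k^{1/4}/\log k\rfloor,\qquad b=\lfloor d/\log^4k\rfloor,\qquad E=k^{7d}.
$$
Then $b\sim k^{1/4}/\log^5k$ and $\log E\leqslant 7k^{1/4}$. Let $A$ be given by Lemma~\ref{lem:diss}. We have $|A|=O(k/\log^3k)$ and $0\leqslant Y_l(y)\leqslant k^2$.

\smallskip
\emph{Step 1: a family of multi-indices.} By Lemma~\ref{lem:orders} we can choose $3b$ odd orders $o_0<o_1<\cdots<o_{3b-1}\leqslant d$. Write every $\sigma\in\{0,\ldots,b^3-1\}$ in base $b$ as $\sigma_0+\sigma_1b+\sigma_2b^2$, and set
$$
\bj(\sigma)~=~\big(o_{\sigma_0},\,o_{\sigma_1},\,o_{2b+\sigma_2-\sigma_0-\sigma_1}\big).
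$$
The map $\sigma\mapsto\bj(\sigma)$ is injective and $|\bj(\sigma)|$ is odd. Since $o_i\geqslant i$, we have $2b\leqslant|\bj(\sigma)|\leqslant 3d$. Moreover,
\begin{equation}\label{eq:sep}
\bj(\sigma')\geqslant\bj(\sigma)\ \mbox{ and }\ \sigma'\neq\sigma\qquad\Longrightarrow\qquad\sigma'\geqslant\sigma+b^2.
\end{equation}
Indeed, the hypothesis gives $\sigma_0'\geqslant\sigma_0$ and $\sigma_1'\geqslant\sigma_1$, and adding the three subscripts gives $\sigma_2'>\sigma_2$.

\smallskip
\emph{Step 2: functions with vanishing moments.} Fix $\sigma$, write $\bj=\bj(\sigma)=(j_1,j_2,j_3)$, and let $h\in\{d,\ldots,2d\}$. Define $\alpha\colon\Omega\to\Z$ by
$$
\alpha(ha_1,ha_2,ha_3)~=~r_{j_1}(a_1)\,r_{j_2}(a_2)\,r_{j_3}(a_3),\qquad 0\leqslant a_l\leqslant d^2,
$$
and $\alpha=0$ elsewhere. Then $\|\alpha\|_1\leqslant 8(d^2+1)^3\leqslant k^2$. We have $\mu_{\bi}(\alpha)=0$ unless $\bi\geqslant\bj$, and $\mu_{\bj}(\alpha)$ is $h^{|\bj|}$ times a nonzero integer independent of $h$.

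Let $\beta^{\sigma,h}\colon A\to\Z$ be the function obtained from $\alpha$ by Lemma~\ref{lem:diss}, so that $\|\beta^{\sigma,h}\|_\infty\leqslant k^2$. For every $\sigma'$ we have
\begin{equation}\label{eq:crude}
|M_{\bj(\sigma')}(\beta^{\sigma,h})|~\leqslant~k^3\,(k^2)^{3d}~\leqslant~E.
\end{equation}
By Lemma~\ref{lem:tri} and (\ref{eq:sep}), this quantity vanishes unless $\sigma'=\sigma$ or $\sigma'\geqslant\sigma+b^2$. The same lemma gives
$$
M_{\bj(\sigma)}(\beta^{\sigma,h})~=~\lambda_\sigma\,(h/d)^{|\bj(\sigma)|},
$$
where $\lambda_\sigma$ does not depend on $h$ and $|\lambda_\sigma|\geqslant 2^{-|\bj|}d^{|\bj|}/\bj!\geqslant 2^{-3d}$. Changing the sign of the functions $\beta^{\sigma,h}$ if necessary, and using (\ref{eq:crude}) with $h=d$, we may assume that $1/E\leqslant\lambda_\sigma\leqslant E$.

\smallskip
\emph{Step 3: a linear family of weighted counts.} Take Boolean variables $y_a$ $(a\in A)$ and $z_\sigma$ $(0\leqslant\sigma<b^3)$, and three disjoint copies of the variables of Lemma~\ref{lem:gadget}. Apart from the $y_a$, these number $v=O(d^3)$, so $v\leqslant k^{3/4}$. Take also $x_1,\ldots,x_u$, where $u=k-|A|-v$. Thus there are $k$ variables in all, and $k/2\leqslant u<k$.

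Set $U=2^u/(kE)$. Since $b^4=o(k)$, we have
$$
1~\leqslant~U\,2^{-b\sigma}/\lambda_\sigma~\leqslant~2^u/k~\leqslant~\binom{u}{\lfloor u/2\rfloor}.
$$
The first binomial coefficient $\binom{u}{t_\sigma}$ that reaches $U2^{-b\sigma}/\lambda_\sigma$ therefore satisfies
\begin{equation}\label{eq:t}
U\,2^{-b\sigma}~\leqslant~\lambda_\sigma\binom{u}{t_\sigma}~\leqslant~k\,U\,2^{-b\sigma}.
\end{equation}
Define the linear functional
$$
\Psi(\beta)~=~\sum_{\sigma=0}^{b^3-1}\binom{u}{t_\sigma}\,M_{\bj(\sigma)}(\beta).
$$
Impose the equations $\sum_\sigma z_\sigma=1$ and $x_1+\cdots+x_u=\sum_\sigma t_\sigma z_\sigma$. For $l=1,2,3$, impose also the $l$th copy of the equations of Lemma~\ref{lem:gadget}, with $Y=Y_l(y)$ and $j=\sum_\sigma j_l(\sigma)z_\sigma$, and call its form $\Gamma_l$. The sum of $B_\beta\Gamma_1\Gamma_2\Gamma_3$ over the solutions of these fourteen equations is $2^{|A|}\Psi(\beta)$. Hence
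\begin{equation}\label{eq:inW}
2^{|A|}\,\Psi(\beta)\in\W(k,k^{O(1)})\qquad\mbox{whenever }\|\beta\|_\infty\leqslant 84k^4.
\end{equation}

\smallskip
\emph{Step 4: values at every scale.} Set $X_{\sigma,h}=U\,2^{-b\sigma}(h/d)^{|\bj(\sigma)|}$. By (\ref{eq:t}), the term of index $\sigma$ in $\Psi(\beta^{\sigma,h})$ lies between $X_{\sigma,h}$ and $kX_{\sigma,h}$. The other nonzero terms have index at least $\sigma+b^2$. By (\ref{eq:crude}) and (\ref{eq:t}), their absolute values add up to at most
$$
b^3\,kE^2\,2^{-b^3}\,U\,2^{-b\sigma}~\leqslant~\tfrac12\,X_{\sigma,h}\,,
$$
because $b^3\sim k^{3/4}/\log^{15}k$ while $\log(b^3kE^2)=O(k^{1/4})$. Thus
\begin{equation}\label{eq:scale}
\tfrac12\,X_{\sigma,h}~\leqslant~\Psi(\beta^{\sigma,h})~\leqslant~2k\,X_{\sigma,h}\,.
\end{equation}
As $h$ runs from $d$ to $2d$, the number $X_{\sigma,h}$ increases from $U2^{-b\sigma}$ to more than $U2^{-b\sigma+b}$. The ratio of consecutive values is at most $(1+1/d)^{3d}<21$.

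Let $\delta=2kU2^{b-b^4}$ and $\xi\in[\delta,U]$. By the preceding observation we can choose $\sigma$ and $h$ with $\xi/(42k)\leqslant X_{\sigma,h}\leqslant\xi/(2k)$. Then (\ref{eq:scale}) gives
$$
\frac{\xi}{84k}~\leqslant~\Psi(\beta^{\sigma,h})~\leqslant~\xi.
$$

\smallskip
\emph{Step 5: conclusion.} We have $2^{|A|}U=2^{k-v}/(kE)\geqslant 2^{k-k^{4/5}}$, so $m/2^{|A|}\leqslant U$. Starting from $\xi=m/2^{|A|}$, subtract values $\Psi(\beta^{\sigma,h})$ as in Step 4 for as long as the remainder is at least $\delta$. Each subtraction leaves a nonnegative remainder and multiplies it by at most $1-1/(84k)$. Since $Ue^{-k}<\delta$, the process stops after at most $84k^2$ subtractions.

Let $\beta$ be the sum of the functions used. Then $\|\beta\|_\infty\leqslant 84k^4$, so $m_0=2^{|A|}\Psi(\beta)$ belongs to $\W(k,k^{O(1)})$ by (\ref{eq:inW}). Finally,
$$
0~\leqslant~m-m_0~\leqslant~2^{|A|}\,\delta~\leqslant~2^{k+b-b^4},
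$$
and $b^4-b\geqslant k/\log^{21}k$ for large $k$.
\end{proof}

\begin{corollary}\label{cor:block}
There is a constant $c_2$ such that, for large $k$, every integer $m$ with $0\leqslant m\leqslant 2^{k-k^{4/5}}$ is a sum of at most $23$ elements of $\W(k,k^{c_2})$.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:lead} leaves a remainder of at most $2^{k-r}$, where $r=\lfloor k/\log^{21}k\rfloor$. As long as $r\leqslant k$, an application of Corollary~\ref{cor:low} replaces $r$ by $r\lceil\log k\rceil$. After at most $22$ applications we have $r>k$, and the remainder is then zero.
\end{proof}

We can now prescribe all the digits.

\begin{proposition}\label{prop:dim}
There is a constant $c_3$ such that every integer $m\geqslant 4$ belongs to $\Hs_n$ for some $n\leqslant\log m+c_3\log\log m$.
\end{proposition}

\begin{proof}
Fix a constant $K_0$ such that every $k>K_0$ satisfies Corollary~\ref{cor:block} and $\lceil k^{4/5}\rceil\leqslant k^{9/10}$. Given $k>K_0$, set $k_0=k$ and $k_{i+1}=\lceil k_i^{4/5}\rceil$, and stop at the first index $I$ with $k_I\leqslant K_0$. Cutting the binary expansion into blocks, we can write any integer $m$ as
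$$
m~\equiv~\sum_{i=0}^I2^{k-k_i}\,m_i\pmod{2^k},
$$
where $0\leqslant m_i<2^{k_i-k_{i+1}}$ for $i<I$ and $0\leqslant m_I<2^{k_I}$.

For $i<I$, Corollary~\ref{cor:block} shows that $2^{k-k_i}m_i$ is a sum of at most $23$ elements of $\W(k,k_i^{c_2})$. We also have $m_I\in\W(k_I,2^{K_0})$, by taking for $\Lambda$ the sum of the variables, $B_1=m_I$, and $B_2=B_3=B_4=1$. Since $\log k_i$ decreases geometrically, the parameter $L$ of Lemma~\ref{lem:assemble} is at most $c\log k$ for an absolute constant $c$.

For large $m$, choose $k=\lfloor\log m-c_1c\log\log m\rfloor$. Then $m\geqslant 2^{k+c_1L}$, and Lemma~\ref{lem:assemble} applies with $M=\log m-k=O(\log\log m)$. The finitely many remaining values of $m$ are covered by increasing $c_3$, since the equation $x_1+\cdots+x_m=1$ shows that $m\in\Hs_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interval}]
Take $C=\max\{2,c_3+1\}$. If $4\leqslant m\leqslant 2^n/n^C$, then $\log m+c_3\log\log m\leqslant n-1$, so $m\in\Hs_{n-1}$ by Proposition~\ref{prop:dim} and (\ref{eq:pad}). If $m\leqslant 3$, then $m\leqslant 2^n/n^2$ implies $m\leqslant n-1$, so $m\in\Hs_m\subseteq\Hs_{n-1}$. We conclude by Lemma~\ref{lem:HK}.
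\end{proof}

\section{Indexes with a large kernel}

In this section we show that large kernel dimensions are rare, and we find how rare they are. Let $\kappa_n(\rho)$ be the number of $m\in\K_n$ such that $m\geqslant\rho\,2^n$.

\begin{theorem}\label{thm:count}
There is a constant $C$ such that, for every $n\geqslant 2$ and $0<\rho\leqslant\frac14$,
$$
\tfrac{1}{72}\,\min\{n,\rho^{-2/3}\}~\leqslant~\log\kappa_n(\rho)~\leqslant~C\,\min\{n,\rho^{-2/3}\}.
$$
\end{theorem}

We treat the two inequalities in turn.

\subsection{Upper bound}

For a finite multiset $V$ of integers, let $Q(V)$ be the largest probability with which $\sum_{a\in V}x_aa$ takes a given value, the $x_a$ being independent and uniform in $\{0,1\}$. By conditioning, $Q(V')\geqslant Q(V)$ whenever $V'\subseteq V$. A \emph{box} is a set $\Z^r\cap\prod_{i=1}^r[-N_i,N_i]$ with integers $N_i\geqslant 0$.

\begin{proposition}[{Nguyen and Vu \cite[Theorem~2.1]{NguVu11}}]\label{prop:NV}
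There is a constant $K\geqslant 1$ with the following property. Let $V$ be a multiset of $v\geqslant 1$ nonzero integers such that $Q(V)\geqslant v^{-9/2}$. Then there are $r\leqslant K$, $g\in\R^r$, and a box $P\subseteq\Z^r$ with
$$
|P|~\leqslant~\frac{K}{Q(V)\sqrt{v}}
$$
such that at least half of the elements of $V$, counted with multiplicity, have the form $g\cdot w$ with $w\in P$.
\end{proposition}

This is the cited theorem with $\varepsilon=1/2$ and exponent $9/2$. The rank $r$ is positive because the elements are nonzero, and for bounded $v$ one can take the elements themselves as generators.

Using inverse theorems to count coefficient vectors is a known method (see \cite{NguVu11,FerJaiLuhSam19}). Here the description must have length $O(\rho^{-2/3})$, with no logarithmic loss and no dependence on $n$. We therefore apply the theorem to the multiplicities first, and then repeatedly to the distinct values.

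\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:count}]
Set $R=\rho^{-2/3}>2$. Since $|\K_n|\leqslant 2^{n-1}$, it suffices to show that $\kappa_n(\rho)\leqslant 2^{O(R)}$. Let $\theta\in\Z^n$ be such that the number (\ref{eq:ker}) is at least $\rho\,2^n$. Every submultiset $V$ of its entries then satisfies $Q(V)\geqslant R^{-3/2}$. We show that the number (\ref{eq:ker}) is determined by $n$ and by data having $2^{O(R)}$ possible values.

\smallskip
\emph{Step 1: multiplicities.} Suppose that $\theta$ takes $s$ distinct nonzero values, with multiplicities $n_1\geqslant\cdots\geqslant n_s$. Fix $j\leqslant s$ and let $V$ consist of $n_j$ copies of each of the first $j$ values, so that $v=jn_j$. If $v<R^{1/3}$, then $j^3n_j\leqslant v^3<R$. Otherwise Proposition~\ref{prop:NV} applies and gives $j/2\leqslant KR^{3/2}(jn_j)^{-1/2}$. In both cases $n_j\leqslant(2KR/j)^3$. Therefore
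$$
s\leqslant 2KR,\qquad\sum_jn_j=O(R^3),\qquad\prod_jn_j\leqslant\Big(\frac{(2KR)^s}{s!}\Big)^3\leqslant e^{6KR}.
$$
The number of sequences of $s$ positive integers with product at most $Z$ is at most $Z^2(\sum_{i\geqslant 1}i^{-2})^s$. Hence there are $2^{O(R)}$ possibilities for $s$ and for the multiplicities listed in an arbitrary order.

\smallskip
\emph{Step 2: values.} Let $V_0$ be the set of distinct nonzero values. As long as $v_i=|V_i|\geqslant R^{1/3}$, apply Proposition~\ref{prop:NV} to $V_i$. This gives a box $P_i$ with $|P_i|\leqslant KR^{3/2}v_i^{-1/2}$ and a vector $g_i$. Choose $\lceil v_i/2\rceil$ elements of $V_i$ represented in this box, choose one representing point for each, and remove these elements to obtain $V_{i+1}$.

There are $O(\log R)$ stages, and hence $R^{O(\log R)}$ possibilities for the boxes. Set $K'=2eK$. At stage $i$, the number of possibilities for the set of representing points is
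$$
\binom{|P_i|}{\lceil v_i/2\rceil}~\leqslant~\Big(\frac{K'R}{v_i}\Big)^{3v_i/2}~\leqslant~\exp\big(3\sqrt{K'Rv_i}\big).
$$
Since $v_i\leqslant 2KR/2^i$, the product of these numbers is $2^{O(R)}$.

Give each of the fewer than $R^{1/3}$ remaining values a coordinate of its own, and concatenate these values and the vectors $g_i$ into one vector $g\in\R^D$, where $D=O(R^{1/3})$. We obtain $w_1,\ldots,w_n\in\Z^D$, with entries $O(R^{3/2})$, such that $\theta_j=g\cdot w_j$ for all $j$, and $w_j=0$ when $\theta_j=0$. Together with Step 1, the count above shows that there are $2^{O(R)}$ possibilities for $(w_1,\ldots,w_n)$ up to permutation.

\smallskip
\emph{Step 3: relations.} Let $F\subseteq\R^D$ be the span of the vectors $\sum_{j\in S}w_j$, where $S$ ranges over the zero-sum subsets of $\theta$. Since $g$ is orthogonal to $F$, a subset $S$ is zero-sum if and only if $\sum_{j\in S}w_j\in F$. Thus $F$ and the $w_j$ determine (\ref{eq:ker}). Only $O(R^3)$ of the $w_j$ are nonzero, so $F$ is spanned by at most $D$ integer vectors with entries $R^{O(1)}$. This leaves $R^{O(D^2)}\leqslant 2^{O(R)}$ possibilities for $F$.
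\end{proof}

\begin{corollary}\label{cor:size}
We have $|\K_n|=O(2^n/n^{3/2})$ and $|\Hs_n|=O(2^n/n^{3/2})$.
\end{corollary}

\begin{proof}
For large $n$, choose $\rho$ so that $C\rho^{-2/3}=n/2$. Then $|\K_n|\leqslant\rho\,2^n+2^{n/2}$. The second bound follows from Lemma~\ref{lem:HK}.
\end{proof}

Together with Theorem~\ref{thm:interval}, this proves (\ref{eq:main}).

\subsection{Lower bound}

We construct many large counts by showing that they have many differences.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:count}]
Both $2^{n-1}$ and $2^{n-2}$ belong to $\Hs_{n-1}$, so $\kappa_n(\rho)\geqslant 2$. We may therefore assume that $s=\lfloor\frac{1}{18}\min\{n,\rho^{-2/3}\}\rfloor$ is positive. For $I\subseteq\{1,\ldots,s\}$, consider the following form in $4s$ variables:
$$
\Lambda_I~=~x_1+\cdots+x_{3s}+\sum_{i\in I}(3s+1-i)\,y_i+\sum_{i\in\{1,\ldots,s\}\setminus I}(3s+2)\,y_i\,.
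$$
In a solution of $\Lambda_I=3s+1$, exactly one $y_i$ equals $1$, and its index lies in $I$. The number of solutions is thus $\Delta_I=\sum_{i\in I}\binom{3s}{i}$. These $2^s$ numbers are distinct, since $\binom{3s}{i+1}>2\binom{3s}{i}$ for $i<s$.

The variance of $\Lambda_I$ is at most $7s^3$. By Chebyshev's inequality, at least half of the points of the cube give a value within $4s^{3/2}$ of the mean. Hence some equation $\Lambda_I=t$ has $m_I\geqslant 2^{4s}/(18s^{3/2})$ solutions. With one more Boolean variable $z$, the equation
$$
\Lambda_I+(t-3s-1)\,z~=~t
$$
has $m_I+\Delta_I$ solutions.

The set of all the numbers $m_I$ and $m_I+\Delta_I$ is contained in $\Hs_{4s+1}$. It has at least $2^s$ differences, hence at least $2^{s/2}$ elements. Multiply these elements by $2^{n-4s-2}$, noting that $4s+2\leqslant n$. By (\ref{eq:pad}) and Lemma~\ref{lem:HK}, we obtain elements of $\K_n$, each at least $2^n/(72s^{3/2})\geqslant\rho\,2^n$. Finally, $s/2\geqslant\frac{1}{72}\min\{n,\rho^{-2/3}\}$.
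\end{proof}

\section{Application and final remarks}

We close with a consequence for sections of the hypercube and two remarks on the results above.

\subsection{An application to sections of the hypercube}

Let $n(m)$ be the least dimension of a hypercube having exactly $m$ vertices on some affine subspace, that is, the least $n$ with $m\in\Hs_n$. By Lemma~\ref{lem:HK} and its proof, the subspace can be taken to be a hyperplane with integer coefficients unless $m=2^{n(m)}$, in which case one more dimension suffices. The following result gives the order of the excess of $n(m)$ over the trivial bound $\log m$ for almost all $m$.

\begin{corollary}
We have $n(m)\leqslant\log m+c_3\log\log m$ for every $m\geqslant 4$. For each $0<\varepsilon<3/2$, the integers $m$ such that
$$
n(m)~\geqslant~\log m+(\tfrac32-\varepsilon)\log\log m
$$
have natural density one.
\end{corollary}

\begin{proof}
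The first assertion is Proposition~\ref{prop:dim}. The integers $4\leqslant m\leqslant X$ that violate the second inequality belong to $\Hs_n$ with $n=\lfloor\log X+(\frac32-\varepsilon)\log\log X\rfloor$. By Corollary~\ref{cor:size} there are $O(X/\log^{\varepsilon}X)$ of them.
\end{proof}

\subsection{Ranks near the non-weighted index}

Let $\theta\in\Z^n$ realize a given $m\in\K_n$ in (\ref{eq:ker}). For every rational $q>1$, the tuple $p_i=1/(1+q^{\theta_i})$ realizes the same $m$. Letting $q$ tend to $1$, we see that every possible rank occurs at rational tuples arbitrarily close to $(\frac12,\ldots,\frac12)$. Thus (\ref{eq:main}) and Theorem~\ref{thm:count} remain true if $\p$ is restricted to any neighborhood of the non-weighted tuple.

\subsection{On the exponent}

Corollary~\ref{cor:size} shows that Theorem~\ref{thm:interval} fails for every $C<3/2$. Theorem~\ref{thm:count} shows that the level $2^n/n^{3/2}$ is a true threshold: there are $2^{\Omega(n)}$ kernel dimensions above it, but only $2^{o(n)}$ above $\omega(n)\,2^n/n^{3/2}$ whenever $\omega(n)\to\infty$. The exponent produced by our construction is large and we have not tried to optimize it. We leave open whether $\K_n$ contains all positive integers up to $c\,2^n/n^{3/2}$ for some constant $c>0$.

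\appendix
\section{Proof of Lemma~\ref{lem:assemble}}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:assemble}]
Consider an element of $\W(k,W)$. Since norms are integers, we may assume that $W$ is an integer. Writing $B_l=(B_l+W)-W$ and expanding, we express this element as a signed sum of $16$ weighted counts whose factors take values in $\{0,\ldots,2W\}$.

For such a factor $B$, the number $B(x)$ counts the pairs $(\xi,\xi')$ of $\lceil\log(2W)\rceil$-bit integers such that $\xi+\xi'=B(x)-1$. We introduce one pair for each of the four factors and merge the five equations. Each of the $16$ counts then becomes the number of zeros of a form $\Gamma$, of norm $W^{O(1)}$, in $x\in\{0,1\}^k$ and $O(\log W)$ further variables. The number of points of this larger cube is divisible by $2^k$. Therefore, modulo $2^k$,
\begin{align*}
|\{\Gamma=0\}|&~\equiv~|\{\Gamma\geqslant 0\}|+|\{-\Gamma\geqslant 0\}|,\\
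-|\{\Gamma=0\}|&~\equiv~|\{\Gamma-1\geqslant 0\}|+|\{-\Gamma-1\geqslant 0\}|.
\end{align*}
Applying this to $m_1,\ldots,m_J$, we obtain an integer $q$ such that
$$
m~=~q\,2^k+\sum_{j=1}^{32J}\big|\{(x,\xi^j):\Gamma_j(x,\xi^j)\geqslant 0\}\big|\,,
$$
where the $\xi^j$ are disjoint blocks of Boolean variables. Since $J\leqslant L$, the total size of these blocks and the sum $\sum_j\log(\|\Gamma_j\|+2)$ are both $O(L)$.

The sum over $j$ is at most $2^{k+O(L)}$. If $c_1$ is large enough, it follows that $1\leqslant q\leqslant 2^M$. The term $q\,2^k$ is then a count of the same type, with $\Gamma_0=q-1-\xi^0$ for a $\lceil M\rceil$-bit integer $\xi^0$.

Now introduce Boolean variables $z_0,\ldots,z_{32J}$ and impose $\sum_jz_j=1$ together with, for each $j$,
$$
\Gamma_j(x,\xi^j)+\|\Gamma_j\|\,(1-z_j)\geqslant 0,\qquad z_j-\zeta\geqslant 0\ \mbox{ for every variable $\zeta$ of the block $\xi^j$}.
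$$
When $z_j=1$, these conditions force all other blocks to vanish and otherwise reduce to $\Gamma_j\geqslant 0$. Hence the system has exactly $m$ solutions.

Finally, replace each inequality $\Lambda\geqslant 0$ by the equation $\Lambda=\eta$, where $\eta$ is a new $\lceil\log(\|\Lambda\|+1)\rceil$-bit integer. This preserves the number of solutions. Besides $x$, the resulting system has $O(L+M)$ variables, with an implied constant that does not depend on $c_1$. Since $L\leqslant M$, this is at most $c_1M$ when $c_1$ is large enough.
\end{proof}

\end{document}
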